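# Audited Q-Learning: Optimal Entrywise Sample Complexity without a Logarithm of the Problem Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the optimal action-value function $Q^*$ of a discounted Markov decision process (MDP) from a simulator. With $n$ state-action pairs and horizon $\beta=1/(1-\gamma)$, speedy Q-learning reaches accuracy $\epsilon$ with probability $1-\delta$ after $O(n\beta^4\log(n/\delta)/\epsilon^2)$ transitions. The best later bound is $O(n\beta^3\log(n/\delta)/\epsilon^2)$. We introduce *audited Q-learning*, a model-free method with $O(n)$ memory and constant amortized work per transition. A single run estimates each entry of $Q^*$ to accuracy $\epsilon$, with probability $1-\delta$ per entry, from $O(n\beta^3\log(1/\delta)/\epsilon^2)+\tilde O(n\beta^2)$ transitions. A model-based variant removes the second term for every $\epsilon\le\beta$, when a distribution over the entries of interest is given. We prove a matching lower bound, and show that non-adaptive sampling must pay the factor $\log n$ even for one entry. The usual supremum-norm guarantee follows from ours by a union bound.

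## 1. Introduction

Dynamic programming computes $Q^*$ when the transition probabilities of an MDP are known. In reinforcement learning (RL) they can only be sampled, and the main cost is the number of sampled transitions. Model-based methods store the samples and solve the empirical MDP. Model-free methods keep only a few numbers per state-action pair.

Speedy Q-learning (SQL), due to Azar, Munos, Ghavamzadeh and Kappen (2011), is model-free and needs $O(n\beta^4\log(n/\delta)/\epsilon^2)$ transitions. The accompanying lower bound, $\Omega(n\beta^2\log(1/\delta)/\epsilon^2)$, differs from this in the power of $\beta$ and in the factor $\log n$. The right power is now known to be three (Azar et al., 2013). The factor $\log n$ remains in the sharpest available bound (Zurek and Chen, 2026).

This factor does not come only from asking for many accurate entries at once. A single optimal value is a maximum over policies, and the maximization selects the pairs whose samples were luckiest. Among $n$ equally sampled pairs, the luckiest is off by about $\sqrt{\log n}$ standard deviations.

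We show that this selection bias can be removed at a constant factor in cost. Audited Q-learning (AQL) keeps a decreasing estimate of the value function that is optimistic up to a small error. It *audits* each state by running greedy episodes from it until the observed returns support the estimate. The episodes resample the pairs on which an overestimate rests, and corrections made in one audit serve all later audits. The excess work of all audits is therefore bounded by a *sum* of sampling errors over pairs, and not by their maximum.

Several ingredients are known. Splitting the value into a reference and a small correction comes from variance reduction (Sidford et al., 2018; Wainwright, 2019; Zhang et al., 2020). Optimistic updates in blocks come from delayed Q-learning (Strehl et al., 2006). Chen et al. (2026) also halve the error of an upper solution of the Bellman equation and control variances through quadratic functions of it. Paying for failures of optimism in expectation is the idea of the bandit algorithm MOSS (Audibert and Bubeck, 2009), which Zamir et al. (2026) brought to episodic RL. Our stopping rule is a sequential test in the manner of Wald (1945).

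Section 2 fixes the notation. Section 3 gives the algorithms, states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2. Preliminaries

A discounted MDP has a state set $\mathcal X$, an action set $\mathcal A$, a transition kernel $P$, a reward function $r$ and a discount factor $\gamma\in(0,1)$. We write $\mathcal Z=\mathcal X\times\mathcal A$, $h=1-\gamma$ and $\beta=1/h$. The supremum norm is $\|\cdot\|$, and $t_+=\max(t,0)$.

**Assumption A1.** *There are $S$ states, $A$ actions and $n=SA$ pairs. The rewards are known and lie in $[0,1]$. Given any $z\in\mathcal Z$, a simulator returns an independent draw from $P(\cdot|z)$.*

For $\phi:\mathcal X\to\mathbb R$, let $P_z\phi$ and $\sigma_z^2(\phi)$ be the mean and variance of $\phi$ under $P(\cdot|z)$. We scale values to $[0,1]$ by setting
$$v^*=hV^*,\qquad \mathcal B\phi(z)=h\,r(z)+\gamma P_z\phi ,$$
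where $V^*$ is the optimal value function. Then $v^*(x)=\max_a\mathcal Bv^*(x,a)$ and $Q^*=\beta\mathcal Bv^*$. We fix an optimal deterministic policy $\pi^*$ and write $P^*$ for its transition matrix.

A function $u$ is an *upper solution* if $u(x)\ge\mathcal Bu(x,a)$ for all $(x,a)$. Every upper solution satisfies $u\ge v^*$, and the constant function $1$ is an upper solution.

**Definition 1 (Correctness).** *Let $\mu$ be a distribution on $\mathcal Z$. An algorithm with output $\hat Q$ is $(\epsilon,\delta,\mu)$-correct if, on every MDP,*
$$\sum_z\mu(z)\,\mathbb P\big(|\hat Q(z)-Q^*(z)|>\epsilon\big)\le\delta .$$
*It is entrywise $(\epsilon,\delta)$-correct if each of these probabilities is at most $\delta$, that is, if it is correct for every $\mu$.*

Throughout, $0<\epsilon\le\beta$, $0<\delta\le1/3$ and $\Lambda=\log\big(n\beta^2/(\epsilon\delta)\big)$. Note that $\Lambda\ge1$.

## 3. Audited Q-Learning

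### 3.1 Model-Free and Model-Based Algorithms

Both algorithms compute an estimate $v:\mathcal X\to[0,1]$ of $v^*$ and end with one *backup*. The backup draws $M=\lceil2\beta^2\log(4/\delta)/\epsilon^2\rceil$ fresh next states $y_i$ at each pair $z$ and returns
$$\hat Q(z)=r(z)+\frac{\gamma\beta}{M}\sum_{i=1}^Mv(y_i).$$

The model-free algorithm gets its optimism from the *inflated sample*
$$Y_\kappa(\phi)=\phi(y)+\kappa\big(\phi(y)-\phi(y')\big)^2,\qquad y,y'\sim P(\cdot|z)\text{ independent}.$$
Its main routine takes a reference $u:\mathcal X\to[0,1]$, a bound $\eta\le1$ on the error of $u$, a resolution $\lambda\le\eta/100$ and a probability $p\le1/e$. It uses the parameters
$$\iota=\log\frac1p,\qquad \kappa=\frac{\lambda}{\eta^2},\qquad \ell=\log\frac{8n^2\beta}{\lambda^2p},$$
$$m=\Big\lceil\frac{6\beta\iota}{\lambda^2}\Big\rceil,\qquad b=\Big\lceil\frac{6\beta\ell\eta^2}{\lambda^2}\Big\rceil,\qquad \tau=\Big\lceil3n\beta\Big(\frac{\iota}{\lambda^2}+\frac{b\eta}{\lambda}\Big)\Big\rceil .$$
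It maintains tables $v$, $f$ and $g$. At every moment we write
$$w=v-u+\eta,\qquad q(z)=h\,r(z)+\gamma\big(f(z)+g(z)-\eta\big)+2\lambda h .$$
Here $f(z)$ estimates $P_zu$ and $g(z)$ estimates $P_zw$.

**Refine$(u,\eta,\lambda,p)$**

1. Set $v:=u$ and $g:=\eta$. At each $z$, record $m$ independent copies of $Y_\lambda(u)$ and let $f(z)$ be their mean.
2. Audit each state $x_0$ in turn, as follows. Set the score $Z:=0$. While $Z>-\iota/\lambda$ and $w(x_0)>0$, do
$$\bar v:=v(x_0),\qquad G:=\text{Episode}(x_0),\qquad Z:=Z+\bar v-G-96\lambda .$$
3. Return $\max(v,0)$ when all audits are over or $\tau$ steps have been made, whichever comes first.

**Episode$(x)$** repeats the following lines. Lines (c) and (d) together form one *step*.

- (a) Let $z=(x,a)$, where $a$ maximizes $q(x,\cdot)$. Set $v(x):=\max\{u(x)-\eta,\ \min\{v(x),q(z)\}\}$.
- (b) If $w(x)=0$, return $v(x)$.
- (c) Draw $y,y'\sim P(\cdot|z)$ and record $Y_\lambda(u)$ and $Y_\kappa(w)$ at $z$. If this completes a block of $b$ steps at $z$, set $f(z)$ to the mean of all $u$-records at $z$, and set $g(z)$ to the mean of the $w$-records of this block.
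- (d) With probability $h$, return $r(z)$. Otherwise set $x:=y$.

The table $v$ never increases, and $0\le w\le\eta$. Records are kept as running sums.

**Algorithm 1 (Model-free AQL)**

1. Let $J\ge0$ be the least integer with $2^{-J}\le\sqrt\Lambda\,\epsilon/\beta$. Set $u:=1$.
2. For $j=0,\dots,J-1$, set $u:=\text{Refine}\big(u,\,2^{-j},\,2^{-j}/200,\,\delta/(28nJ)\big)$.
3. Set $v:=\text{Refine}\big(u,\,2^{-J},\,\epsilon/(200\beta),\,\delta/28\big)$ and return its backup.

The model-based variant needs no reference and no stopping rule. It is given $\mu$ and draws starting states from $\rho=\sum_z\mu(z)P(\cdot|z)$, at one simulator call each.

**Algorithm 2 (Model-based AQL)**

1. Set $\lambda=\epsilon/(10\beta)$, $p=\delta/28$ and $m=\lceil2\beta\log(1/p)/\lambda^2\rceil$. Draw $m$ next states at every pair.
2. For $i=1,\dots,n$:
   - Solve the empirical MDP. Let $\hat v_i$ be its scaled optimal value and $\pi_i$ an optimal deterministic policy.
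   - Draw a state from $\rho$ and follow $\pi_i$ in the empirical MDP, stopping with probability $h$ before each move. Let $z_i$ be the pair at which the walk stops.
   - Add $m$ new samples at $z_i$ to the empirical MDP.
3. Set $v:=\min_i\hat v_i$, state by state, and return its backup.

### 3.2 Main Theoretical Results

The letters $C$ and $c$ denote positive absolute constants.

**Theorem 2 (Model-free AQL).** *Under A1, Algorithm 1 is entrywise $(\epsilon,\delta)$-correct. On every run it draws*
$$T\le C\left(\frac{n\beta^3}{\epsilon^2}\log\frac1\delta+n\beta^2\Lambda^{5/2}\right)$$
*transitions, performs $O(T)$ arithmetic operations and stores $O(n)$ numbers.*

The first term dominates when $\epsilon\le\sqrt\beta/\Lambda^{5/4}$. The next result holds at every accuracy, and $\log n$ does not appear in it at all.

**Theorem 3 (Model-based AQL).** *Under A1, for every given $\mu$, Algorithm 2 is $(\epsilon,\delta,\mu)$-correct and draws*
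$$T\le\frac{403\,n\beta^3}{\epsilon^2}\log\frac{28}{\delta}$$
*transitions.*

Replacing $\delta$ by $\delta/n$, with $\mu$ uniform, turns either theorem into a supremum-norm bound. Taking the union bound before the backup gives a little more.

**Corollary 4 (Supremum norm).** *Under A1, Algorithm 2 can be tuned so that $\|\hat Q-Q^*\|\le\epsilon$ with probability at least $1-\delta$ after*
$$O\left(\frac{n\beta^3}{\epsilon^2}\log\frac S\delta+\frac{n\beta^2}{\epsilon^2}\log\frac n\delta\right)$$
*transitions. The same holds for Algorithm 1 with $O(n\beta^2\Lambda^{5/2})$ further transitions.*

We call an algorithm *non-adaptive* if the number of samples at each pair is fixed in advance.

**Theorem 5 (Lower bounds).** *Let $S\ge3$, $A\ge2$, $\gamma\ge1/2$, $\epsilon\le\beta/192$ and $\delta\le1/144$. Consider algorithms that draw at most $T$ transitions.*

*(i) There is a $\mu$ for which every $(\epsilon,\delta,\mu)$-correct algorithm has $T\ge c\,n\beta^3\log(1/\delta)/\epsilon^2$.*

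*(ii) If $\log_2S\le\beta$, this $\mu$ can be taken to be a point mass. For that point mass, every non-adaptive $(\epsilon,\delta,\mu)$-correct algorithm has $T\ge c\,n\beta^3\log(n/\delta)/\epsilon^2$.*

Thus Theorem 3 and the leading term of Theorem 2 are optimal up to an absolute constant.

### 3.3 Relation to the Existing Results

#### 3.3.1 A Comparison with Model-Free Methods

Standard Q-learning has the same $\beta^4$ dependence as the SQL bound (Li et al., 2024). Variance reduction gives $\tilde O(n\beta^3/\epsilon^2)$ for $\epsilon\le1$ (Sidford et al., 2018; Wainwright, 2019). Jin et al. (2024) extended this rate to $\epsilon\le\sqrt\beta$, and Chen et al. (2026) to all $\epsilon<\beta$.

Theorem 2 keeps the memory and per-transition cost of SQL and leaves only $\log(1/\delta)$ in the leading term. For $\epsilon$ well above $\sqrt\beta$, the bound of Chen et al. remains the better model-free bound.

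#### 3.3.2 AQL vs. Model-Based and Adaptive Methods

Following Azar et al. (2013), Agarwal et al. (2020) and Li et al. (2020), Zurek and Chen (2026) proved that solving the empirical MDP needs $O(n\beta^3\log(n/\delta)/\epsilon^2)$ samples for all $\epsilon\le\beta$. Theorem 3 implies this rate for estimating $Q^*$, and Corollary 4 sharpens it.

All of these methods, and those of Section 3.3.1, can be run non-adaptively within their stated budgets. By Theorem 5(ii), no better analysis of them in that form can yield our bounds.

Among adaptive methods, Even-Dar et al. (2002) used bandit elimination inside value iteration to improve the dependence on $A$, with a higher power of $\beta$. The closest work in spirit is that of Zamir et al. (2026), whose model-based algorithm has expected regret free of logarithms after sufficiently many episodes. That result concerns average performance over the episodes played, whereas Theorem 2 gives a confidence statement for every entry.

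| Method | Samples for a given entry | Range of $\epsilon$ | Memory |
|---|---|---|---|
| SQL | $O(n\beta^4\log(n/\delta)/\epsilon^2)$ | all | $O(n)$ |
| Jin et al. | $\tilde O(n\beta^3/\epsilon^2)$ | $\le\sqrt\beta$ | $O(n)$ |
| Chen et al. | $\tilde O(n\beta^3/\epsilon^2)$ | all | $O(n\log2\beta)$ |
| Zurek and Chen | $O(n\beta^3\log(n/\delta)/\epsilon^2)$ | all | $O(nS)$ |
| Theorem 2 | $O(n\beta^3\log(1/\delta)/\epsilon^2)$ | $\le\sqrt\beta/\Lambda^{5/4}$ | $O(n)$ |
| Theorem 3 | $O(n\beta^3\log(1/\delta)/\epsilon^2)$ | all | $O(nS)$ |

*Table 1: Sample and space complexity. Only the last row needs the entry, or $\mu$, in advance.*

## 4. Analysis

We first collect the tools. Lemmas 9 to 11 then analyze Refine: its estimate is nearly optimistic, its audits finish within the budget, and a finished audit rules out overestimation. These give Theorem 2. Section 4.1 treats Algorithm 2, and Section 4.2 the lower bounds.

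**Proposition 6 (Standard inequalities).**

*(a) (Ville.) If $(X_t)$ is adapted and $\mathbb E[e^{X_t}|\mathcal F_{t-1}]\le1$, then $\mathbb P(\exists k:\sum_{t\le k}X_t\ge s)\le e^{-s}$.*

*(b) If $|X|\le1$, then $\mathbb Ee^X\le\exp(\mathbb EX+\mathbb EX^2)$.*

*(c) (Audibert et al., 2009, Theorem 1.) Take $N$ i.i.d. variables in $[0,1]$, with empirical variance $\hat\sigma^2$ normalized by $N$. With probability at least $1-3e^{-s}$, their empirical mean is within $\sqrt{2\hat\sigma^2s/N}+3s/N$ of their mean.*

By Hoeffding's inequality, the backup satisfies, for each $z$ and with probability at least $1-\delta/2$,
$$|\hat Q(z)-Q^*(z)|\le\beta P_z|v-v^*|+\epsilon/2 .\tag{1}$$

**Lemma 7 (Inflated samples).** *Let $0\le\phi\le R$, $0<\kappa\le1/R$ and $Y=Y_\kappa(\phi)$. Then*
$$\mathbb E\,e^{\frac\kappa6(P_z\phi-Y)}\le1,\qquad \mathbb E\,e^{\frac\kappa6(Y-P_z\phi-3\kappa\sigma_z^2(\phi))}\le1 .$$

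**Proof.** Put $X=Y-P_z\phi$ and $\sigma^2=\sigma_z^2(\phi)$. Then $|X|\le2R$, $\mathbb EX=2\kappa\sigma^2$ and $\mathbb EX^2\le2\sigma^2+4\kappa^2R^2\sigma^2\le6\sigma^2$. Apply Proposition 6(b) to $\mp\kappa X/6$. ∎

The next lemma is a one-step form of the total variance argument of Azar et al. (2013). It holds for any transition kernel.

**Lemma 8 (Squares).** *If $0\le\phi\le R$, $d\ge0$ and $\phi(x)\le hR+\gamma P_z\phi+d$, then*
$$\phi(x)^2\le hR^2+\gamma P_z(\phi^2)-\gamma\sigma_z^2(\phi)+2Rd .$$

**Proof.** Let $s=hR+\gamma P_z\phi\in[0,R]$. Then $\phi(x)^2-s^2\le2Rd$. By convexity, $s^2\le hR^2+\gamma(P_z\phi)^2$. ∎

In Lemmas 9 to 11 we consider one call of Refine whose input $u$ is an upper solution with $u\le v^*+\eta$. The $u$-records at a pair $z$ can be viewed as an infinite i.i.d. sequence drawn in advance. Let $\bar Y_N(z)$ be the mean of its first $N$ terms, and define
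$$\xi(z)=\sup_{N\ge m}\big(P_zu-\bar Y_N(z)-\lambda h\big)_+ .$$

**Lemma 9 (Near-optimism).** *We have $\mathbb P(\xi(z)>0)\le p$ and $\mathbb E\xi(z)\le p\lambda h$. Moreover, on an event $\mathcal E_0$ of probability at least $1-p$, at all times and for all $z=(x,a)$,*
$$g(z)\ge P_zw-\lambda h\qquad\text{and}\qquad v(x)\ge\mathcal Bv(z)-\xi(z).\tag{2}$$

**Proof.** Lemma 7 and Ville's inequality give, for $s\ge0$,
$$\mathbb P(\xi(z)>s)\le e^{-\lambda m(\lambda h+s)/6}\le p\,e^{-s/(\lambda h)} .$$
This proves the claims about $\xi$.

Fix $z$ and a block index. Whether a step belongs to that block is known before its samples are drawn, and so is the current $w$. Apply Lemma 7 with $R=\eta$ and then Ville's inequality. The sum of $P_zw-Y_\kappa(w)$ over the block exceeds $b\lambda h$ with probability at most $e^{-\kappa b\lambda h/6}\le e^{-\ell}$. There are at most $n\tau/b\le8n^2\beta/\lambda^2$ choices of a pair and an index of a completed block. Let $\mathcal E_0$ be the event that none of these sums exceeds $b\lambda h$. Since $w$ never increases and initially $g=\eta$, the first inequality in (2) holds on $\mathcal E_0$.

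It follows that $q(z)\ge\mathcal Bv(z)-\xi(z)$ at all times. The second inequality in (2) holds initially because $u$ is an upper solution. Line (a) leaves $v(x)$ at least as large as the minimum of its old value and $\max_aq(x,a)$, and it can only decrease $\mathcal Bv$. Hence the inequality is preserved. ∎

**Lemma 10 (Termination).** *On an event $\mathcal E\subseteq\mathcal E_0$ of probability at least $1-5p$, all audits finish in fewer than $\tau$ steps.*

**Proof.** An episode with no step ends its audit, so it suffices to rule out that $\tau$ steps are made. Let $z_t=(x_t,a_t)$ be the pair of step $t$. A subscript $t$ on a table denotes its value just before the samples of that step are drawn. Write $P_t=P_{z_t}$ and $\sigma_t=\sigma_{z_t}$, and set
$$\nu_t=\lambda\sigma_t^2(u)+\kappa\sigma_t^2(w_t),$$
$$d_t=\gamma\big(f_t(z_t)-P_tu\big)_++\gamma\big(g_t(z_t)-P_tw_t\big)_++2\lambda h .$$
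We exclude four events of probability at most $p$ each, and derive a contradiction from $\mathcal E_0$ and a run of $\tau$ steps. All sums over $t$ range over these steps.

*Step 1: the total estimation error.* Define
$$\Xi=b\sum_z\sum_{j\ge0}\big(\bar Y_{m+jb}(z)-P_zu-3\lambda\sigma_z^2(u)-\lambda h\big)_+ .$$
By Lemma 7, the term with $N=m+jb$ exceeds $s$ with probability at most $e^{-\lambda N(\lambda h+s)/6}$. Its mean is therefore at most $p\lambda h\,e^{-jb\lambda^2h/6}$. Using $\sum_{j\ge0}e^{-js}\le1+1/s$, we get $\mathbb E\,\Xi\le pn(b\lambda h+6/\lambda)$.

Each value of $f(z)$ is used in at most $b$ steps at $z$. By Markov's inequality for $\Xi$, except with probability $p$,
$$\sum_t\big(f_t(z_t)-P_tu\big)_+\le3\lambda\sum_t\sigma_t^2(u)+\lambda h\tau+n(b\lambda h+6/\lambda).$$

Each value of $g(z)$ is also used in at most $b$ steps at $z$, and the records are nonnegative. Hence $\sum_tg_t(z_t)$ is at most $nb\eta$ plus the sum of all $w$-records. By (2), $(g_t(z_t)-P_tw_t)_+\le g_t(z_t)-P_tw_t+\lambda h$. Lemma 7 and Ville's inequality now give, except with probability $p$,
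$$\sum_t\big(g_t(z_t)-P_tw_t\big)_+\le3\kappa\sum_t\sigma_t^2(w_t)+\lambda h\tau+nb\eta+6\iota/\kappa .$$
Since $\lambda h\le\eta$ and $\kappa\ge\lambda$, the two bounds yield
$$\sum_td_t\le3\gamma\sum_t\nu_t+4\lambda h\tau+2nb\eta+12n\iota/\lambda .\tag{3}$$

*Step 2: a potential that absorbs the variances.* A step is made only when $w_t(x_t)>0$. In that case line (a) gives
$$v_t(x_t)\le q_t(z_t)\le\mathcal Bv_t(z_t)+d_t .$$
Because $u$ is an upper solution, we also have
$$w_t(x_t)\le h\eta+\gamma P_tw_t+d_t,\qquad 1-u(x_t)\le h+\gamma P_t(1-u).$$
Define
$$\Phi=v+8\lambda(1-u)^2+8\kappa w^2 .$$
Then $v\le\Phi\le v+16\lambda$ and $-1\le\Phi\le2$. Apply Lemma 8 to $w_t$ and to $1-u$. Using $\kappa\eta^2=\lambda$ and $16\kappa\eta\le1$, we obtain
$$\Phi_t(x_t)\le\mathcal B\Phi_t(z_t)+16\lambda h-8\gamma\nu_t+2d_t .\tag{4}$$

Let $N_t=r(z_t)$ if line (d) ends the episode at step $t$, and $N_t=\Phi_t(y)$ otherwise. Its conditional mean is $\mathcal B\Phi_t(z_t)$. The function $\Phi$ is the sum of a 1-Lipschitz function of $u$ and a 2-Lipschitz function of $w$, so
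$$\sigma_t^2(\Phi_t)\le\big(\sigma_t(u)+2\sigma_t(w_t)\big)^2\le5\nu_t/\lambda .$$
The conditional variance of $N_t$ is at most its conditional mean squared distance from $P_t\Phi_t$, which is at most $4h+5\gamma\nu_t/\lambda$. Apply Proposition 6(a,b) to $\frac\lambda5(\mathcal B\Phi_t(z_t)-N_t)$. Except with probability $p$,
$$\sum_t\big(\mathcal B\Phi_t(z_t)-N_t\big)\le\lambda h\tau+\gamma\sum_t\nu_t+5\iota/\lambda .$$
Combine this with (3) and (4). The coefficient of $\gamma\sum_t\nu_t$ is $-8+6+1<0$, and so
$$\sum_t\big(\Phi_t(x_t)-N_t\big)\le25\lambda h\tau+4nb\eta+29n\iota/\lambda .\tag{5}$$

*Step 3: counting episodes.* Let $K$ episodes be complete after step $\tau$. Within one of them, follow the value of $\Phi$ at the current state. It starts at or above $\bar v$ and ends at or below $G+16\lambda$. Step $t$ changes it from $\Phi_t(x_t)$ to $N_t$.

The only other changes are decreases in line (a). Over the whole run these total at most $S(\eta+8\lambda)\le2S$, because each $\Phi(x)$ is nonincreasing. At most one episode is unfinished, and along it the followed value rises by at most $3$. Therefore
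$$\sum_{k\le K}(\bar v_k-G_k)\le\sum_t\big(\Phi_t(x_t)-N_t\big)+16\lambda K+2S+3 .$$

No score ever falls below $-\iota/\lambda-3$. Summing the scores of all audits shows that the left side is at least $96\lambda K-S(\iota/\lambda+3)$. With (5), this gives
$$80\lambda K\le25\lambda h\tau+4nb\eta+31n\iota/\lambda .$$
By the Chernoff bound for the coins of line (d), $K\ge h\tau/2$ except with probability $e^{-h\tau/8}\le p$. Then $15\lambda h\tau\le4nb\eta+31n\iota/\lambda$. The definition of $\tau$ gives $15\lambda h\tau\ge45(nb\eta+n\iota/\lambda)$, a contradiction. ∎

**Lemma 11 (Accuracy of Refine).** *The output $v$ satisfies, for every state $x$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\big(|v(x)-v^*(x)|-97\lambda\big)_+\Big]\le2p\lambda .\tag{6}$$
*With probability at least $1-7np$, it is an upper solution with $v\le v^*+97\lambda$.*

**Proof.** Clipping at zero cannot increase the error and does not change an upper solution. We may therefore work with the table before clipping.

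*Underestimation.* On $\mathcal E$, apply (2) along $\pi^*$. With $\xi^*(x)=\xi(x,\pi^*(x))$, this gives $v^*-v\le(I-\gamma P^*)^{-1}\xi^*$. The matrix is deterministic and nonnegative, with row sums $\beta$. Hence $\mathbb E[\mathbf 1_{\mathcal E}(v^*(x)-v(x))_+]\le p\lambda$.

*Overestimation.* Let $G_1,G_2,\dots\in[-1,1]$ be the returns in the audit of $x$, in the run without the step limit. That run agrees with the actual one on $\mathcal E$.

Along an episode, consider $v^*$ at the current state, replaced by the return when the episode ends. This is a bounded supermartingale, since $v^*$ is an upper solution and $v^*\ge u-\eta$. So each $G_i$ has conditional mean at most $v^*(x)$. By Hoeffding's lemma, $e^{2t(G_i-v^*(x)-t)}$ has conditional mean at most $1$ for every $t>0$.

Suppose that $\mathcal E$ holds and that the final table has $v(x)>v^*(x)+96\lambda+t$. Then $w(x)>0$ throughout, so the audit of $x$ ended with $Z\le-\iota/\lambda$. Every $\bar v$ in that audit was at least the final $v(x)$, and therefore
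$$\sum_i\big(G_i-v^*(x)-t\big)\ge\iota/\lambda .$$
By Ville's inequality this has probability at most $e^{-2t\iota/\lambda}$. Taking $t=\lambda+s$ gives
$$\mathbb P\big(\mathcal E,\ v(x)>v^*(x)+97\lambda+s\big)\le p\,e^{-s/\lambda}\qquad(s\ge0).\tag{7}$$
Integrating (7) and adding the bound on underestimation proves (6).

For the last claim, intersect $\mathcal E$ with the event $\xi\equiv0$, on which (2) says that $v$ is an upper solution. Then use (7) with $s=0$ at every state. The total failure probability is at most $5p+np+Sp\le7np$. ∎

**Proof of Theorem 2.** Since $97/200<1/2$, the last claim of Lemma 11 applies inductively in line 2 of Algorithm 1. With probability at least $1-\delta/4$, the input of the last call is an upper solution within $2^{-J}$ of $v^*$. That call has admissible parameters because $2^{-J}\ge\epsilon/(2\beta)$.

Condition on such an input and fix $z$. Average (6) over $x\sim P(\cdot|z)$ and apply Markov's inequality. This shows that $P_z|v-v^*|\le98\lambda\le\epsilon/(2\beta)$, except with probability $5p+2p=\delta/4$. Together with (1), this proves correctness.

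One call of Refine draws at most
$$2(nm+\tau)=O\big(n\beta\iota/\lambda^2+n\beta^2\ell(\eta/\lambda)^3\big)$$
transitions. In all calls $\iota\le\ell=O(\Lambda)$, and also $J=O(\Lambda)$. If $J\ge1$, then $4^{J-1}<\beta^2/(\Lambda\epsilon^2)$, so line 2 costs $O(n\beta^3/\epsilon^2+n\beta^2\Lambda^2)$. In the last call $\iota=\log(28/\delta)$ and $\eta/\lambda\le200\sqrt\Lambda$. Adding the $nM$ transitions of the backup gives the stated bound.

Finally, keep the values $q(x,\cdot)$ in a tournament tree at each state. Reading a maximizer costs $O(1)$. An update costs $O(1+\log A)$ and occurs once per $b\ge1+\log n$ steps at a pair. All tables and trees have total size $O(n)$. ∎

### 4.1 Proofs of Theorem 3 and Corollary 4

In this subsection $\lambda$, $p$ and $m$ are those of Algorithm 2. We draw all samples in advance and let $\hat P_z^j$ be the empirical distribution of the first $jm$ samples at $z$. Only indices $j\le n$ occur in the MDPs that are solved.

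**Lemma 12 (Error propagation).** *Let $\Pi$ be a stochastic matrix on $\mathcal X$, let $r,\phi:\mathcal X\to[0,1]$, and let $\zeta\ge0$. Write $\sigma_\Pi^2(\phi)$ for the vector of variances of $\phi$ under the rows of $\Pi$. If*
$$hr+\gamma\Pi\phi-\phi\le\lambda\big(\gamma\sigma_\Pi^2(\phi)+h\big)+\zeta,$$
*then $h(I-\gamma\Pi)^{-1}r-\phi\le4\lambda+2(I-\gamma\Pi)^{-1}\zeta$.*

**Proof.** Let $d$ be the right side of the hypothesis and put $\bar\phi=1-\phi$. Then $\bar\phi\le h(1-r)+\gamma\Pi\bar\phi+d$. Set $\Psi=\bar\phi+2\lambda\bar\phi^2$. Lemma 8 and $\lambda\le1/4$ give
$$\Psi\le h(1-r)+\gamma\Pi\Psi+2\lambda h-2\lambda\gamma\sigma_\Pi^2(\phi)+2d=h(1-r)+\gamma\Pi\Psi+4\lambda h+2\zeta .$$
Move $\gamma\Pi\Psi$ to the left, multiply by $(I-\gamma\Pi)^{-1}$, and use $\bar\phi\le\Psi$. ∎

**Lemma 13 (Overestimation).** $\sum_x\rho(x)\,\mathbb E\big(v(x)-v^*(x)-4\lambda\big)_+\le12p\lambda$.

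**Proof.** Let $\hat\sigma_{z,j}^2$ be the variance of $v^*$ under $\hat P_z^j$, and put
$$\zeta_j(z)=\big((\hat P_z^j-P_z)v^*-\lambda\hat\sigma_{z,j}^2-\lambda h\big)_+ .$$
The deviation bound in Proposition 6(c) is at most $\lambda\hat\sigma^2+2s/(\lambda N)$. Hence $\mathbb P(\zeta_j(z)>t)\le3e^{-\lambda jm(\lambda h+t)/2}$ for $t\ge0$. It follows that $\mathbb E\zeta_j(z)\le3p^j\lambda h$ and $\sum_j\mathbb E\zeta_j(z)\le6p\lambda h$.

Let $j_i(z)$ be the index in use at $z$ in round $i$. Apply Lemma 12 with $\phi=v^*$ and with $\Pi$ the empirical transition matrix of $\pi_i$. Its hypothesis holds with $\zeta(x)=\zeta_{j_i(z)}(z)$, $z=(x,\pi_i(x))$, because $v^*$ is an upper solution of the true MDP.

Given the samples drawn in advance and the earlier rounds, the state of $z_i$ has law $h\rho^\top(I-\gamma\Pi)^{-1}$. Since $v\le\hat v_i$, we obtain for every $i$
$$\sum_x\rho(x)\,\mathbb E\big(v(x)-v^*(x)-4\lambda\big)_+\le2\beta\,\mathbb E\,\zeta_{j_i(z_i)}(z_i).$$
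Round $i$ increases the index at $z_i$, so no combination of a pair and an index is selected twice. Thus $\sum_i\zeta_{j_i(z_i)}(z_i)\le\sum_{z,j}\zeta_j(z)$. Averaging over the $n$ rounds proves the lemma. ∎

The other direction uses the absorbing-state construction of Agarwal et al. (2020) and the residual bracketing idea of Zurek and Chen (2026). We apply them to the worst choice of indices, which makes the argument independent of how the algorithm allocated its samples.

**Lemma 14 (Underestimation).** *For every $x$, $\mathbb E\big(v^*(x)-v(x)-4\lambda\big)_+\le2p\lambda$.*

**Proof.** Write $z_x=(x,\pi^*(x))$. Let $\underline v:\mathcal X\to[0,1]$ be the unique solution of
$$\underline v(x)=h\,r(z_x)+\gamma\min_{j\le n}\hat P^j_{z_x}\underline v\qquad(x\in\mathcal X).\tag{8}$$
The operator in (8) is a monotone contraction that lies below the Bellman optimality operator of every round. Hence $\underline v\le v$.

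Fix $x$ and write $z=z_x$. For $s\in[0,1]$, let $\psi_s$ solve (8) with the equation at $x$ replaced by $\psi_s(x)=s$. Then $\psi_s$ takes values in $[0,1]$, is 1-Lipschitz in $s$, and does not depend on the samples at $z$. Also $\psi_{\hat s}=\underline v$ for $\hat s=\underline v(x)$. Define
$$D(s)=h\,r(z)+\gamma\big(P_z\psi_s-\lambda\sigma_z^2(\psi_s)\big)-s,$$
$$\hat D(s)=h\,r(z)+\gamma\min_{j\le n}\hat P_z^j\psi_s-s .$$
On $[0,1]^{\mathcal X}$, the map $\phi\mapsto P_z\phi-\lambda\sigma_z^2(\phi)$ has partial derivatives $P(y|z)\big(1-2\lambda(\phi(y)-P_z\phi)\big)$. They are nonnegative and sum to one, so the map is 1-Lipschitz in the supremum norm. Thus $D$ and $\hat D$ are continuous and strictly decreasing. Moreover $D(1)\le0$ and $\hat D(\hat s)=0$.

Fix $t>0$ and condition on the samples at all other pairs. If $D(0)\le t$, then $D(\hat s)\le t$. Otherwise let $s_t$ solve $D(s_t)=t$; the function $\psi=\psi_{s_t}$ is then fixed. If $D(\hat s)>t$, then $\hat s<s_t$, and so $\hat D(s_t)<0=D(s_t)-t$. This implies, for some $j$,
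$$\hat P_z^j\psi<P_z\psi-\lambda\sigma_z^2(\psi)-t .$$
By Proposition 6(a,b), applied to $\lambda(P_z\psi-\psi(y))$, this has probability at most $e^{-\lambda mt}$.

Consequently $\zeta(x)=(D(\hat s)-\lambda h)_+$ has mean at most $p\lambda h$. Define $\zeta$ in this way at every state. The hypothesis of Lemma 12 then holds for $\phi=\underline v$ and $\Pi=P^*$, which gives
$$v^*-v\le v^*-\underline v\le4\lambda+2(I-\gamma P^*)^{-1}\zeta .$$
Taking expectations finishes the proof. ∎

**Proof of Theorem 3.** Lemmas 13 and 14 give
$$\sum_x\rho(x)\,\mathbb E\big(|v(x)-v^*(x)|-4\lambda\big)_+\le14p\lambda=\delta\lambda/2 .\tag{9}$$
By the definition of $\rho$ and Markov's inequality, $\sum_z\mu(z)\,\mathbb P(P_z|v-v^*|>5\lambda)\le\delta/2$. Since $5\lambda=\epsilon/(2\beta)$, correctness follows from (1). The algorithm draws $n(2m+1+M)$ transitions, which is within the stated bound. ∎

**Proof of Corollary 4.** Compute $v$ with $\delta/S$ in place of $\delta$. In Algorithm 2 take $\rho$ uniform on $\mathcal X$, which is allowed because Lemma 13 holds for any $\rho$. Apply Markov's inequality to (6) or (9) and sum the failure probabilities over the states. This gives $\|v-v^*\|\le\epsilon/(2\beta)$ with probability at least $1-\delta/2$. Then perform the backup with $\delta/n$ in place of $\delta$, and use (1) at every pair. ∎

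### 4.2 Proof of Theorem 5: The Lower Bounds

We combine the slowly leaking states of Azar et al. (2013) with a change of measure, as in Mannor and Tsitsiklis (2004). Feng et al. (2019) prove a bound of the same order as (i) for learning policies.

*Construction.* Let $\Delta=96\epsilon/\beta\le1/2$. One state is an absorbing sink with reward $0$. At a *coin state*, each action earns reward $1$, moves to the sink with some probability $\theta$, and otherwise stays. We call such a pair a *coin*. A coin is *plain* if $\theta=h$ and *marked* if $\theta=h(1-\Delta)$.

The optimal value of a coin state is $1/(h+\gamma\min_a\theta_a)$. Marking one of its coins therefore raises the value by at least $\beta\Delta/8$.

We arrange the coins in $k$ groups of $B$ coins each, with at most one marked coin per group. Each group has a *witness* pair.

- For (i), all $S-1$ other states are coin states. Each forms a group, and its first action is the witness. Here $kB\ge n/2$.
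- For (ii), let $N$ be the largest power of two with $2N+1\le S$. Place $N$ coin states at the leaves of a complete binary tree with deterministic moves and zero rewards at inner nodes. The witness is a zero-reward action of one extra state that leads to the root. Unused states are absorbing. Here $k=1$ and $B=NA\ge n/4$.

In the first case we use $\gamma^2\ge1/4$, and in the second $\gamma^{\log_2(2N)}\ge\gamma^\beta\ge1/4$. In both, a marked coin raises $Q^*$ at the witness by at least $\beta\Delta/32=3\epsilon$ above its known value for an unmarked group. An $\epsilon$-accurate estimate at the witness thus decides whether the group is marked. Let $\mu$ be uniform on the witnesses.

*Adaptive algorithms.* Independently in each group, mark no coin with probability $1/2$, and otherwise mark a uniformly chosen one. By Markov's inequality over the groups, some group has error probability at most $3\delta$ and receives at most $3T/k$ samples in expectation.

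Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the experiment given that this group has no marked coin, or has coin $i$ marked. Let $T_i$ be the number of samples of coin $i$. Then $\sum_i\mathbb E_0T_i\le6T/k$.

The Kullback–Leibler divergence from a plain coin to a marked one is at most $4h\Delta^2$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4h\Delta^2\,\mathbb E_0T_i$. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Together with Jensen's inequality, it gives
$$6\delta\ge\frac1B\sum_i\big(\mathbb P_0(\text{error})+\mathbb P_i(\text{error})\big)\ge\frac12\exp\Big(-\frac{24h\Delta^2T}{kB}\Big).$$
Hence $T\ge kB\log(1/(12\delta))/(24h\Delta^2)$. Since $\delta\le1/144$, this proves (i) and the first claim of (ii).

*Non-adaptive algorithms.* In the tree, at least $B/2$ coins receive at most $2T/B$ samples each. Let $\bar{\mathbb P}$ be the uniform mixture of $\mathbb P_i$ over these coins. Under $\mathbb P_0$ their likelihood ratios are independent, with mean $1$ and second moment at most $(1+2h\Delta^2)^{2T/B}$. Therefore
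$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le\frac2B\,e^{4h\Delta^2T/B}.$$
Correctness forces a total variation distance of at least $1-2\delta\ge1/2$ between these laws, and hence $\chi^2\ge1$. So $T\ge B\log(B/2)/(4h\Delta^2)$. Averaging this with the adaptive bound proves the second claim of (ii). ∎

## 5. Conclusions and Future Work

The minimax cost of estimating an optimal action-value is of order $n\beta^3\log(1/\delta)/\epsilon^2$. Compared with the SQL bound, this saves a factor $\beta$, as later methods also do, and it removes the factor $\log n$, which non-adaptive methods cannot avoid. For $\epsilon\le\sqrt\beta/\Lambda^{5/4}$, one model-free run attains this rate for every entry, with memory and per-transition work of the same order as SQL.

Three questions remain open. For larger $\epsilon$, our optimal bound requires a stored model and a given $\mu$, and we do not know whether either is necessary. Our guarantees concern values, and we make no claim about the greedy policy. Finally, both algorithms choose where to sample, so they do not improve the asynchronous SQL bound for a fixed behavior policy.
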